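\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Sketched Neural Tangent Kernel Weights Can Make\\ Gradient Descent Diverge at Every Learning Rate}
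\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two loss terms of a physics-informed neural network are often balanced with weights computed from its neural tangent kernel (NTK). Hirsch and Pichi analyzed gradient descent with the exact weights, and proposed to replace them in practice by a moving average of unbiased Gaussian sketches. We show that convergence does not survive this replacement, even for linear least squares, where the NTK is constant. For every averaging parameter $\alpha\in(0,1)$, we construct a problem with four residuals on which their algorithm, run as stated without clipping, diverges almost surely at every learning rate. The cause is that the sketched weights have two-sided Cauchy tails. For constant kernels with two residuals, we compute the growth rate exactly in the limit of small learning rates. We also find the window length $1/\alpha$ beyond which small learning rates always converge: it is $(1+o(1))\log\log\kappa/\artanh^2(\rho^{-1/2})$ as $\kappa\to\infty$, where $\rho$ is the larger exact weight and $\kappa$ is the condition number of the exactly weighted problem. For constant positive definite kernels of any size, a window $3/2+o(1)$ times as long suffices.
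\end{abstract}

\section{Introduction}

Training a physics-informed neural network (PINN) \cite{Raissi} is a multi-objective problem. The residuals $\calR_D$ of a differential equation and $\calR_B$ of its boundary condition must both be made small, and they are usually combined into
\[
 \mathcal L(\theta)=\tfrac12\lambda_D\|\calR_D(\theta)\|^2+\tfrac12\lambda_B\|\calR_B(\theta)\|^2 .
\]
Wang, Yu, and Perdikaris \cite{WYP} choose $\lambda_b=\Tr(K)/\Tr(K_{bb})$ for $b\in\{D,B\}$, where $K$ is the neural tangent kernel (NTK) and $K_{bb}$ is a diagonal block of it.

Hirsch and Pichi \cite{HP} study this rule from two sides. They give a convergence analysis for weights that stay between two positive constants. They also give a cheap implementation, their Algorithm 3, which draws one Gaussian sketch of $K$ per step and feeds it into a moving average with parameter $\alpha$. They prove that the sketch is unbiased up to a discretization error, and they note that the resulting weights, being quotients, are biased. Their convergence analysis does not cover this implementation.

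Two questions follow. Can the analysis be extended to the sketched weights, perhaps with a smaller learning rate? And how long must the averaging window $1/\alpha$ be? We study both in the setting from which NTK weights are derived: $K$ is constant and positive definite, so that gradient descent with the exact weights converges linearly at all small learning rates. Throughout, there are two loss terms, $0<\alpha<1$, and the sketches are not clipped.

The answer to the first question is no. The estimate of a block trace can cross zero, which gives the weight Cauchy tails of both signs. An average of Cauchy variables is as dispersed as a single one, so a small learning rate does not remove this noise. For two residuals, we find its exact effect on the growth rate as the learning rate tends to zero (Theorem \ref{thm:rate}). We deduce that for every $\alpha$ there is a problem with four residuals on which the algorithm diverges almost surely at \emph{every} learning rate (Theorem \ref{thm:all}).

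For the second question, let $\rho$ be the larger exact weight and $\kappa$ the condition number after exact weighting. For two residuals and small learning rates, the critical window as $\kappa\to\infty$ is
\begin{equation}\label{eq:law}
 \frac1\alpha=(1+o(1))\,\frac{\log\log\kappa}{\artanh^2(\rho^{-1/2})}\asymp\rho\log\log\kappa .
\end{equation}
For any number of residuals, it is at most $3/2+o(1)$ times this value (Corollary \ref{cor:window}). The window must therefore grow in proportion to the very imbalance that the weights are meant to correct. This is already so for $\kappa=9$ (Theorem \ref{thm:nine}). In contrast, sketches that keep each block trace positive give convergence at small learning rates for every $\alpha$ (Proposition \ref{prop:positive}).

\textit{Outline.} Section \ref{sec:lit} discusses related work, and Section \ref{sec:setting} describes the algorithm and the law of its weights. We prove the divergence results in Section \ref{sec:divergence} and locate the critical window in Section \ref{sec:window}. Section \ref{sec:examples} contains two examples. Three technical lemmas are proved in the appendices.

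\subsection{Literature Review}\label{sec:lit}

The closest work is \cite{HP}, which builds on the weighting rules of \cite{WTP,WYP}. Its trace estimator is that of Girard and Hutchinson \cite{Girard,Hutchinson}. Its block traces are partial sums of a stochastic diagonal estimator, whose variance is known to involve the off-diagonal entries \cite{BKS}. NTK trace estimators that are sums of squares appear in \cite[Theorem 5]{HP} and in \cite{Hazelden}. These results concern the accuracy of an estimate. We know of no earlier convergence or divergence theorem for training with the sketched weights.

In optimization, the authors of \cite{Reddi} show that the moving average in Adam can prevent convergence; there the gradients are noisy and the preconditioner is positive. The paper \cite{Nayak} treats the bias caused by inverting a noisy preconditioner. That multiplicative noise produces heavy-tailed iterates goes back to Kesten \cite{Kesten} and is applied to stochastic gradient descent in \cite{GSZ}.

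Our growth rate is the Lyapunov exponent of a product of random matrices. For independent $2\times2$ factors near the identity with finite variances, this exponent is computed in \cite{CLTT}. The classical solvable case with Cauchy noise is Lloyd's model \cite{Lloyd}, where the noise amounts to an imaginary shift of a parameter. Our factors are dependent, and Lloyd's argument does not apply because the noise turns different vectors in opposite senses. The sensitivity to ill-conditioning that we find is akin to the singularity of Derrida and Hilhorst \cite{DH,GGG}. We borrow three classical methods: Khasminskii's reduction to the sphere \cite{Khasminskii}, the solution of scalar Riemann--Hilbert problems \cite{Muskhelishvili}, and saddle point estimates of densities \cite{Daniels}.

\section{Sketched Neural Tangent Kernel Weights}\label{sec:setting}

\subsection{The Moving Average Algorithm}

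The residual $\calR:\R^p\to\R^n$ has $n_D\ge1$ interior entries and $n_B\ge1$ boundary entries. We write $E_D,E_B$ for the corresponding coordinate projections. The following assumption is in force throughout.

\begin{assumption}[Constant Kernel]\label{ass}
The residual is $\calR(\theta)=J^\top\theta-y$, the kernel $K=J^\top J$ is positive definite, no entry of $\calR(\theta_0)$ is zero, and $0<\alpha<1$.
\end{assumption}

By rescaling the learning rate $\eta$, we normalize $\Tr(K)=1$. Let $\tau_b=\Tr(K_{bb})$. The exact weight matrix is $\Lambda=E_D/\tau_D+E_B/\tau_B$, and we set
\[
 \rho=\max_b\tau_b^{-1}\ge2,\qquad \kappa=\lambda_{\max}(K\Lambda)/\lambda_{\min}(K\Lambda).
\]
The eigenvalues of $K\Lambda$ are positive and sum to $2$. Hence gradient descent with the exact weights converges linearly for every $0<\eta\le1$.

The sketch of \cite[Algorithm 2]{HP} draws $g_t\sim N(0,I_n)$, computes $Kg_t$ by a finite difference, and returns the symmetric part of $Kg_tg_t^\top$. Under Assumption \ref{ass} the finite difference is exact. The block traces of the sketch are
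\[
 X_t^b=g_t^\top Q_bg_t,\quad\text{where}\quad Q_b=\tfrac12(E_bK+KE_b),
\]
and their sum is $X_t=g_t^\top Kg_t$. In \cite[Algorithm 3]{HP}, $S_0^b$ is the mean of an arbitrary number $N\ge1$ of such samples, and then
\begin{equation}\label{eq:alg}
 S_t^b=(1-\alpha)S_{t-1}^b+\alpha X_t^b,\qquad
 \widehat\lambda_{b,t}=\frac{S_t}{S_t^b},\qquad
 \theta_{t+1}=\theta_t-\eta J\sum_b\widehat\lambda_{b,t}E_b\calR(\theta_t),
\end{equation}
with $S_t=S_t^D+S_t^B>0$. In terms of $u_t=S_t^B/S_t$, $x_t=K^{-1/2}\calR(\theta_t)$, and $H_b=K^{1/2}E_bK^{1/2}$, this reads
\begin{equation}\label{eq:rec}
 x_{t+1}=(I-\eta A(u_t))x_t,\qquad A(u)=\frac{H_D}{1-u}+\frac{H_B}{u}.
\end{equation}
Given the past, $u_t$ has no atoms. Each entry of $\calR(\theta_{t+1})$ is a rational function of $u_t$ whose value at infinity is that entry of $\calR(\theta_t)$. So, almost surely, the weights are finite and no residual entry ever vanishes, as \cite{HP} requires.

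We call $(K,\alpha)$ \emph{stable} if, for all sufficiently small $\eta>0$, almost surely $\limsup_T T^{-1}\log\|\calR(\theta_T)\|<0$. We call it \emph{unstable} if, for all sufficiently small $\eta>0$, almost surely $\liminf_T T^{-1}\log\|\calR(\theta_T)\|>0$.

\subsection{Cauchy Tails of the Weights}

The stationary versions of the averages are $S^b=\sum_{j\ge0}w_jX^b_{-j}$ with $w_j=\alpha(1-\alpha)^j$. They define $S$, $u$, and $\widehat\lambda_b$ as above. If $u$ has a $C^1$ density $f$ near $[0,1]$, we put
\begin{equation}\label{eq:mus}
 \mu_b=\lim_{R\to\infty}\E\big[\widehat\lambda_b;\,|\widehat\lambda_b|\le R\big],\qquad s_B=\pi f(0),\qquad s_D=\pi f(1).
\end{equation}
Then $\P(\pm\widehat\lambda_b>R)\sim s_b/(\pi R)$, as for a Cauchy variable of scale $s_b$. We also write $\bar\mu_b=\tau_b\mu_b$ and $\bar s_b=\tau_bs_b$, so that exact weights correspond to $\bar\mu_b=1$ and $\bar s_b=0$. Let $\calF_t$ be generated by the sketches up to time $t$, and let $W_t=1+S_t$.

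\begin{lemma}[Law of the Weights]\label{lem:law}
Let $K_{DB}\ne0$. There are a compact interval $\calI$ containing $[0,1]$ in its interior and a constant $C=C(K,\alpha)$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\P(|u_t-v|\le r\mid\calF_{t-1})\le CW_{t-1}r^{9/10}$ for all $v\in\calI$, $r>0$, and $t\ge1$.
\item The stationary ratio $u$ has a $C^1$ density on $\calI$. For $t\ge k\ge4$, the law of $u_t$ given $\calF_{t-k}$ has a density on $\calI$ with $C^1$ norm at most $CW_{t-k}^2$. Its parameters \eqref{eq:mus} differ from the stationary ones by at most $C(1-\alpha)^kW_{t-k}^3$.
\item With $M_b(z)=\E[Se^{-zS^b}]$, we have
\begin{equation}\label{eq:fourier}
 \mu_b-\ii s_b=-\ii\int_0^\infty M_b(-\ii\xi)\,d\xi .
\end{equation}
This formula extends $\mu_b,s_b$ continuously to all positive semidefinite $K$ with $K_{DB}\ne0$, and $s_b>0$ for all such $K$.
\end{enumerate}
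\end{lemma}
\begin{proof}
See Appendix \ref{app:law}.
\end{proof}

\section{Divergence Analysis}\label{sec:divergence}

Since the weights have no mean, the descent lemma cannot be used in expectation. We work with logarithms instead. Call $U\in C^2(\R^n\setminus\{0\})$ \emph{admissible} if $U(cx)=U(x)+\log|c|$ for all real $c\ne0$. Let $\bar H=\mu_DH_D+\mu_BH_B$, with eigenvalues $\nu_1\le\dots\le\nu_n$, and define
\begin{gather*}
 \calA U(x)=-\langle\nabla U(x),\bar Hx\rangle+\sum_bs_b\,\calJ_bU(x),\\
 \calJ_bU(x)=\frac1\pi\int_0^\infty\frac{U(x+zH_bx)+U(x-zH_bx)-2U(x)}{z^2}\,dz .
\end{gather*}
These functions are bounded and depend only on the line through $x$. The first term of $\calA$ describes a gradient flow. The second describes Cauchy jumps, which persist as $\eta\to0$.

\begin{lemma}[Logarithmic Descent Lemma]\label{lem:descent}
Let $K_{DB}\ne0$, let $U$ be admissible, and let $\varepsilon>0$. There is $\eta_0>0$, independent of $N$ and $\theta_0$, such that for $0<\eta\le\eta_0$, almost surely every limit point of $(\eta T)^{-1}\log\|x_T\|$ lies in
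\[
 [\inf\calA U-\varepsilon,\ \sup\calA U+\varepsilon].
\]
The same holds, with one $\eta_0$ for all $\gamma\in[0,1]$, if $H_D,H_B$ are kept in \eqref{eq:rec} while $u_t,\mu_b,s_b$ are those of the kernel $K\oplus\gamma K$, each copy being split into $D$ and $B$ as $K$ is.
\end{lemma}
\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

For the rest of this section, let $n=2$ and $K_{12}\ne0$. Define $\beta\in(0,\pi/2)$ by $\cos\beta=|K_{12}|/\sqrt{\tau_D\tau_B}$. Then $H_b=\tau_bv_bv_b^\top$ for unit vectors $v_D,v_B$ at angle $\beta$, and
\begin{equation}\label{eq:geometry}
 \kappa=\frac{1+\cos\beta}{1-\cos\beta}\le\frac4{\sin^2\beta},\qquad
 \nu_1+\nu_2=\bar\mu_D+\bar\mu_B,\qquad \nu_1\nu_2=\bar\mu_D\bar\mu_B\sin^2\beta .
\end{equation}
Let $\Delta=\nu_2-\nu_1$. For $x=(\cos\phi,\sin\phi)$ in an orthonormal eigenbasis of $\bar H$, put
\[
 h(\phi)=\det(x,\bar Hx)=\Delta\sin\phi\cos\phi,\qquad a(\phi)=\sum_bs_b\,|\det(x,H_bx)| .
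\]
The function $a$ is strictly positive, because $H_D$ and $H_B$ have no common eigenvector.

\begin{theorem}[Exact Growth Rate for Two Residuals]\label{thm:rate}
Let $n=2$ and $K_{12}\ne0$, and define
\[
 \Gamma=-\nu_1+\frac{\Delta}{e^\Theta-1},\qquad\text{where}\qquad
 \Theta=\frac1\pi\int_0^\pi\frac{\arctan(h(\phi)/a(\phi))}{\sin\phi\cos\phi}\,d\phi .
\]
If $\Delta=0$, the fraction in $\Gamma$ is read as the harmonic mean of $a$. For every $\varepsilon>0$ and all sufficiently small $\eta$, almost surely every limit point of $(\eta T)^{-1}\log\|\calR(\theta_T)\|$ is within $\varepsilon$ of $\Gamma$. In particular, $(K,\alpha)$ is stable if $\Gamma<0$ and unstable if $\Gamma>0$.
\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, so that $x=e^{\ii\phi}$, and let $w=e^{2\ii\phi}$. Given $F$ holomorphic near the closed unit disk with $F(0)=1$, choose $V$ with $F=1-2wV'(w)$. Then $U(x)=\log\|x\|+\Re V(x/\bar x)$ is admissible.

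We first compute $\calA U$. For a symmetric $H$, we have $x-zHx=x(1-z\zeta)$ with $\zeta=\langle x,Hx\rangle+\ii\det(x,Hx)$. Thus
\[
 U(x-zHx)=\log|1-z\zeta|+\Re G(z),\qquad G(z)=V\Big(w\,\frac{1-z\zeta}{1-z\bar\zeta}\Big),
\]
and $G'(0)=-2\ii(\Im\zeta)wV'(w)$. The logarithm contributes $\frac1\pi\int_0^\infty z^{-2}\log|1-z^2\zeta^2|\,dz=|\Im\zeta|$ to the jump integral. The function $G$ is bounded and holomorphic in the lower half-plane if $\Im\zeta>0$, and in the upper one if $\Im\zeta<0$; it is constant if $\Im\zeta=0$. Closing the contour gives
\[
 \frac1\pi\int_0^\infty\frac{G(z)+G(-z)-2G(0)}{z^2}\,dz=-\ii\operatorname{sgn}(\Im\zeta)G'(0)=-2|\Im\zeta|\,wV'(w).
\]
Therefore $\calJ_bU=|\det(x,H_bx)|\Re F$. Differentiating at $z=0$ with $H=\bar H$ shows that the first term of $\calA U$ is $-\langle x,\bar Hx\rangle-h\Im F$. Altogether,
\begin{equation}\label{eq:RH}
 \calA U=-\langle x,\bar Hx\rangle+\Re[(a+\ii h)F].
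\end{equation}

Next we choose $F$. Let $\tilde a$ be a positive $\pi$-periodic trigonometric polynomial, and define $\tilde\Theta,\tilde\Gamma$ with $\tilde a$ in place of $a$. Suppose $\Delta>0$, let $\vartheta=\arctan(h/\tilde a)$, and set
\[
 E(w)=\exp\Big(-\frac\ii\pi\int_0^\pi\frac{e^{2\ii\phi}+w}{e^{2\ii\phi}-w}\,\vartheta(\phi)\,d\phi\Big),\qquad |w|<1 .
\]
Since $\vartheta$ is real analytic, $E$ extends holomorphically across the circle, where its argument is $-\vartheta$. As $\vartheta$ vanishes at $0$ and $\pi/2$, the values $E(\pm1)$ are positive, with $\log E(1)=-\frac1\pi\int_0^\pi\vartheta\cot\phi\,d\phi$ and $\log E(-1)=\frac1\pi\int_0^\pi\vartheta\tan\phi\,d\phi$. So $E(-1)/E(1)=e^{\tilde\Theta}$, and the definition of $\tilde\Gamma$ gives
\[
 d:=\frac{\nu_1+\tilde\Gamma}{E(1)}=\frac{\nu_2+\tilde\Gamma}{E(-1)}>0 .
\]
Now take
\[
 F(w)=\frac d\Delta\Big[(E(w)-E(1))\frac{1+w}{1-w}-(E(w)-E(-1))\frac{1-w}{1+w}\Big].
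\]
The singularities at $\pm1$ are removable, and $F(0)=1$. On the circle, $\frac{1+w}{1-w}=\ii\cot\phi$, and so
\[
 F=\frac{\ii}{h}\big(dE-\langle x,\bar Hx\rangle-\tilde\Gamma\big).
\]
Since $(\tilde a+\ii h)E$ is real, it follows that $\Re[(\tilde a+\ii h)F]=\langle x,\bar Hx\rangle+\tilde\Gamma$ and $\Re F=d|E|\sin\vartheta/h\ge0$. If $\Delta=0$, the same two properties hold for the function $F$ with $F(0)=1$ whose real part on the circle is $(\nu_1+\tilde\Gamma)/\tilde a$, which has mean one.

By \eqref{eq:RH}, we obtain $\calA U=\tilde\Gamma+(a-\tilde a)\Re F$. Hence $\calA U\ge\tilde\Gamma$ if $\tilde a\le a$, and $\calA U\le\tilde\Gamma$ if $\tilde a\ge a$. Since $\tilde\Gamma\to\Gamma$ as $\tilde a\to a$ uniformly, Lemma \ref{lem:descent} completes the proof.
\end{proof}

The term $-\nu_1$ is the rate of the gradient flow with weights $\mu_b$, and the second term is the cost of the tails. We now give conditions under which the cost is larger. They also hold with $D$ and $B$ exchanged.

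\begin{lemma}[Instability Criteria]\label{lem:criteria}
Let $n=2$ and $K_{12}\ne0$, and let $Z$ be a standard Cauchy variable. There is an absolute constant $C$ such that $\Gamma>0$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\bar\mu_D\le0$ or $\bar\mu_B\le0$;
\item $\bar\mu_D,\bar\mu_B>0$ and $\displaystyle 2\,\E\arsinh\frac{\Delta^2|Z|}{\bar s_B\bar\mu_D\sin2\beta}<\log\frac{\nu_2}{\nu_1}$;
\item $0<\bar\mu_B\le2\bar\mu_D$, and some $\varsigma\in(0,1]$ satisfies $\bar s_B\ge\varsigma(\bar\mu_D+\bar\mu_B)$ and $\log\kappa\ge C\varsigma^{-1}\log(2/\varsigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), $\nu_1\le0$ by \eqref{eq:geometry}, so $\Gamma>0$. In the other cases, \eqref{eq:geometry} gives
\[
 \cos\beta\le\frac{\Delta}{\bar\mu_D+\bar\mu_B}\le1,\qquad \frac{\nu_2}{\nu_1}\ge\frac1{\sin^2\beta},
\]
and $\Gamma>0$ is equivalent to $\Theta<\log(\nu_2/\nu_1)$. Let $\delta/2$ be the polar angle of $v_B$. Then $a(\phi)\ge\frac12\bar s_B|\sin(2\phi-\delta)|$, and evaluating $h$ at $v_B$ shows that $|\sin\delta|=\bar\mu_D\sin(2\beta)/\Delta$. Substitute $y=\cot2\phi$ in $\Theta$ and use $\frac2\pi\arctan(1/r)=\P(|Z|>r)$. For every $0<\varsigma\le\bar s_B/\Delta$, this yields
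\[
 \Theta\le\E\int_{\{y:\ |\cos\delta-y\sin\delta|<|Z|/\varsigma\}}\frac{dy}{\sqrt{1+y^2}} .
\]
The integral does not decrease when its interval is moved to be centered at zero. With $\varsigma=\bar s_B/\Delta$, this proves (b).

In case (c), $\beta$ is small and $\frac13\sin2\beta\le|\sin\delta|\le2\sin\beta$, so $|\cos\delta|\ge3/4$. The integral is always at most $2\log\big(3(1+|Z|/\varsigma)/|\sin\delta|\big)$. The event $|Z|\le\varsigma/2$ has probability at least $\varsigma/4$. On it, $y$ has a fixed sign and $1/4\le|y\sin\delta|\le3/2$, so the integral is at most $\log6$. Thus, with an absolute constant $C'$,
\[
 \Theta\le\Big(2-\frac\varsigma2\Big)\log\frac1{\sin\beta}+2\log\frac1\varsigma+C'.
\]
By \eqref{eq:geometry}, this is less than $2\log(1/\sin\beta)$ when $C$ is large enough.
\end{proof}

\begin{corollary}[Instability of Ill-Conditioned Kernels]\label{cor:ill}
Fix $\alpha\in(0,1)$ and the diagonal of a $2\times2$ kernel. Then $\Gamma>0$ whenever $\kappa$ is sufficiently large.
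\end{corollary}
\begin{proof}
Fix also the sign of $K_{12}$. As $\kappa\to\infty$, the kernel tends to a rank-one matrix with $K_{12}\ne0$. By Lemma \ref{lem:law}(c), the $\bar\mu_b$ stay bounded and the $\bar s_b$ stay bounded away from zero. If Lemma \ref{lem:criteria}(a) does not apply, label the blocks so that $\bar\mu_B\le\bar\mu_D$, and apply (c) with $\varsigma$ independent of $\kappa$.
\end{proof}

This holds even for perfectly balanced losses, where both exact weights equal $2$. Adding a slow copy of the problem removes the restriction to small learning rates.

\begin{theorem}[Divergence at Every Learning Rate]\label{thm:all}
For every $\alpha\in(0,1)$, there is a constant positive definite kernel with $n_D=n_B=2$ that has the following property. For every $\eta>0$, every $N\ge1$, and every initial residual without zero entries, the iteration \eqref{eq:alg} satisfies
\[
 \liminf_{T\to\infty}\frac1T\log\|\calR(\theta_T)\|>0\qquad\text{almost surely.}
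\]
\end{theorem}
\begin{proof}
By Corollary \ref{cor:ill}, there is a $2\times2$ kernel $K$ with $\Gamma>0$. We use $K\oplus\gamma K$ with a small $\gamma>0$. Its trace need not be normalized, since all learning rates are considered. The residuals $r_t$ and $r_t'$ of the two copies evolve separately, with common weights.

Let $C_0=\|K^{-1/2}Q_BK^{-1/2}\|$. Then $|X_t^B|\le C_0X_t$ for every $\gamma$, so $|u_t|\le C_0$ and $|\widehat\lambda_{b,t}|\ge1/(1+C_0)$. For $\eta\ge\eta_1:=3(1+C_0)/\lambda_{\min}(K)$, it follows that $\|r_{t+1}\|\ge2\|r_t\|$ at every step.

The vector $K^{-1/2}r_t'$ obeys \eqref{eq:rec} with learning rate $\gamma\eta$. The proof of Theorem \ref{thm:rate} gives an admissible $U$ with $\calA U\ge\Gamma/2$ when $\gamma=0$. By Lemma \ref{lem:law}(c), $\calA U\ge\Gamma/4$ for all small $\gamma$. Lemma \ref{lem:descent} with $\varepsilon=\Gamma/8$ then gives $\eta_0$, independent of $\gamma$, such that $r_t'$ grows exponentially whenever $\gamma\eta\le\eta_0$. If also $\gamma\le\eta_0/\eta_1$, the two ranges cover all $\eta>0$.
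\end{proof}

\section{Length of the Moving Average}\label{sec:window}

\subsection{The Critical Window}

A longer window makes the tails lighter. The right measure of its length is
\[
 m=\min_b m_b=\frac{\artanh^2(\rho^{-1/2})}{\alpha},\qquad\text{where}\qquad m_b=\frac1\alpha\artanh^2\sqrt{\min\{\tau_b,1/2\}} .
\]
Note that $\tau_b/(2\alpha)\le m_b\le2\tau_b/\alpha$. In this subsection, $c$ and $C$ denote positive absolute constants.

\begin{lemma}[Size of the Tails]\label{lem:tails}
Let $K_{DB}\ne0$. As $m_b\to\infty$, the following hold uniformly in $n$, $K$, and $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item $\bar\mu_b\to1$ and $\bar s_b\le C\sqrt{m_b}\,e^{-m_b}$.
\item If $n=2$, $\tau_b\le1/2$, and $\sin^2\beta\le1/m_b$, then $\bar s_b\ge c\sqrt{m_b}\,e^{-m_b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:tails}.
\end{proof}

This lemma accounts for one logarithm in \eqref{eq:law}. The other arises because gradient descent tolerates tails whose scale is a negative power of $\log\kappa$. To prove this, we use a smoothed $\ell^1$ sum over dyadic spectral bands, modeled on the Besov norms used for parabolic equations.

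\begin{theorem}[Stable and Unstable Windows]\label{thm:window}
There are absolute constants $c,C>0$ such that the following hold whenever $m\ge C$.
\begin{enumerate}[label=(\roman*)]
\item If $\log(2\kappa)\sqrt{\min\{n,\log(2\kappa)\}}\le c\,e^m/\sqrt m$, then $(K,\alpha)$ is stable.
\item If $n=2$ and $\log\kappa\ge C\sqrt m\,e^m$, then $(K,\alpha)$ is unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $K_{DB}=0$ cannot occur in (ii), and in (i) it is covered by Proposition \ref{prop:positive} below. So by Lemma \ref{lem:tails}(a), we may assume $3/4\le\bar\mu_b\le3/2$ and $s_b/\mu_b\le C\sqrt m\,e^{-m}$.

For (ii), label the blocks so that $\tau_B\le1/2$. Since $\sin^2\beta\le4/\kappa\le1/m$, Lemma \ref{lem:tails}(b) allows $\varsigma=c\sqrt m\,e^{-m}$ in Lemma \ref{lem:criteria}(c). For this choice, $\varsigma^{-1}\log(2/\varsigma)\le C\sqrt m\,e^m$, as required.

For (i), note that $\nu_n/\nu_1\le2\kappa$. Let $[\omega_j,2\omega_j)$, $j=1,\dots,k$, be those of the intervals $[2^l\nu_1,2^{l+1}\nu_1)$ that meet the spectrum of $\bar H$. Then $k\le\min\{n,C\log(2\kappa)\}$. Write $y_j$ for the corresponding spectral components of a vector $y$. With $\epsilon=\nu_1/(2k\nu_n)$, define
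\[
 \calN_j(y)=\sqrt{\|y_j\|^2+\epsilon^2\|y\|^2},\qquad \calN=\sum_j\calN_j,\qquad U(x)=\log\calN(\bar H^{-1/2}x).
\]
Fix $y=\bar H^{-1/2}x$ with $\|y\|=1$, and let $\calD=\sum_j\omega_j\|y_j\|\ge\nu_1$. Every vector $v$ satisfies $\calN(v)\le\frac32\sum_j\|v_j\|\le\frac32\sqrt k\|v\|$. In particular, $\calD/\calN(y)\ge2\nu_1/3$. For the first term of $\calA U$, we have
\[
 \langle\nabla\calN(y),\bar Hy\rangle\ge\sum_j\frac{\omega_j\|y_j\|^2}{\calN_j(y)}\ge\sum_j\omega_j(\|y_j\|-\epsilon)\ge\frac\calD2 .
\]

For the jump term of block $b$, let $v=\mu_b\bar H^{-1/2}H_bx$. Since $0\preceq\mu_bH_b\preceq\bar H$, we have $\|v\|\le\|\bar Hy\|\le2\calD$, and thus $\calN(v)\le3\sqrt k\,\calD$. The parallelogram law and $\calN_j(y)\ge\epsilon$ give
\[
 \calN_j(y+zv)+\calN_j(y-zv)\le2\calN_j(y)+z^2\calN_j(v)^2/\epsilon .
\]
Put $r=z\calN(v)/\calN(y)$ and $R=\calN(y)/(2\epsilon)\in[1,3k^{3/2}\kappa]$. The last bound, the triangle inequality, and the concavity of the logarithm yield
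\[
 \log\calN(y+zv)+\log\calN(y-zv)-2\log\calN(y)\le2\log\big(1+\min\{r,Rr^2\}\big).
\]
Since $\int_0^\infty r^{-2}\log(1+\min\{r,Rr^2\})\,dr\le3+\log R$, we obtain $\mu_b\calJ_bU(x)\le C\sqrt k\log(2\kappa)\,\calD/\calN(y)$. Hence
\[
 \calA U(x)\le-\frac{\calD}{\calN(y)}\Big(\frac12-C\sqrt k\log(2\kappa)\sqrt m\,e^{-m}\Big)\le-\frac{\nu_1}6,
\]
provided that the constant $c$ in (i) is small enough. Lemma \ref{lem:descent} now gives stability.
\end{proof}

Define the \emph{critical window} $w_*(K)$ as the infimum of all $w>1$ such that $(K,\alpha)$ is stable whenever $1/\alpha\ge w$.

\begin{corollary}[Critical Window]\label{cor:window}
As $\kappa\to\infty$, uniformly over constant positive definite kernels,
\[
 w_*(K)=(1+o(1))\frac{\log\log\kappa}{\artanh^2(\rho^{-1/2})}\quad\text{if }n=2,\qquad
 w_*(K)\le\Big(\frac32+o(1)\Big)\frac{\log\log\kappa}{\artanh^2(\rho^{-1/2})}\quad\text{for all }n.
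\]
If $n$ stays bounded, then $3/2$ may be replaced by $1$.
\end{corollary}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $\kappa$ be large. Theorem \ref{thm:window}(i) applies for all $m\ge(3/2+\varepsilon)\log\log\kappa$, and for all $m\ge(1+\varepsilon)\log\log\kappa$ if $n$ is bounded. Part (ii) applies at $m=(1-\varepsilon)\log\log\kappa$.
\end{proof}

\subsection{Positive Sketches}

The restriction on the window comes from the cross term $K_{DB}$ in $Q_b$. It disappears if one uses the forward estimator of \cite[Theorem 5]{HP} and \cite{Hazelden} block by block, that is, $X_t^b=\|E_bJ^\top\omega_t\|^2$ with $\omega_t\sim N(0,I_p)$.

\begin{proposition}[Stability with Positive Sketches]\label{prop:positive}
Run \eqref{eq:alg} with any i.i.d.\ pairs $(X_t^D,X_t^B)$ in which $X_t^b$ has the law of $g^\top K_{bb}g$ for $g\sim N(0,I_{n_b})$. Under Assumption \ref{ass}, the iteration is stable for every $K$ and $\alpha$.
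\end{proposition}
\begin{proof}
Both weights are at least $1$, so $A(u_t)\succeq K$. From $\log|1-z|\le-z+z^2/2$, we get
\[
 \log\|I-\eta A(u_t)\|\le-\eta\lambda_{\min}(K)+\tfrac12\eta^2\|A(u_t)\|^2 .
\]
Moreover, $\|A(u_t)\|\le\sum_bS_t/S_t^b$. For $t\ge9$, we have $S_t^b\ge\sum_{j<9}w_jX_{t-j}^b$. This sum stochastically dominates a multiple of a $\chi^2_9$ variable, so its inverse has a finite fourth moment. Also, $S_t$ differs by $O((1-\alpha)^t)$ from a stationary ergodic sequence with all moments finite. By the ergodic theorem, the time averages of $\|A(u_t)\|^2$ are eventually bounded by a deterministic constant independent of $\eta$, and the claim follows.
\end{proof}

\begin{remark}
Remark 6 of \cite{HP} suggests replacing the negative entries of each sketch by zero. Our divergence results do not apply to that variant, but it no longer computes the NTK weights. For $n=2$ and $\tau_B=1/\rho$, we have $\E\max\{X_t^B,0\}\ge|K_{12}|/\pi$ and $\E|X_t^D|+\E|X_t^B|\le2$. As $\alpha\to0$, the clipped boundary weight thus tends to a value of size $O(\sqrt\rho/\cos\beta)$, whereas the exact weight is $\rho$.
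\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Poisson Equation}

The convergence test in \cite[Section 5.1]{HP} treats a Poisson equation on $(0,1)$ with two interior collocation points $\xi_1\ne\xi_2$ and the two endpoints. Keep these points, and let the model be a cubic polynomial $P$ with coefficient vector $\theta$ in some basis. The map $P\mapsto(P''(\xi_1),P''(\xi_2),P(0),P(1))$ is a bijection from cubics to $\R^4$, so every invertible $J$ arises from some basis. For each $\alpha\in(0,1)$, Theorem \ref{thm:all} therefore gives a basis in which the sketched algorithm diverges at every learning rate.

\subsection{A Well-Conditioned Problem}

Corollary \ref{cor:window} is asymptotic in $\kappa$. When the losses are unbalanced, however, instability needs no ill-conditioning of the weighted problem.

\begin{theorem}[Instability at Condition Number Nine]\label{thm:nine}
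There are absolute constants $\rho_0,\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, the pair $(K,\alpha)$ is unstable when
\[
 K=\begin{pmatrix}1-\tau&\frac45\sqrt{\tau(1-\tau)}\\[2pt] \frac45\sqrt{\tau(1-\tau)}&\tau\end{pmatrix},\qquad\tau=\frac{\alpha}{\rho_0}.
\]
This kernel has $\rho=\rho_0/\alpha$ and $\kappa=9$.
\end{theorem}
\begin{proof}
Here $\cos\beta=4/5$. Fix $\rho_0$ and let $\alpha\to0$. Then $m_D\to\infty$, so $\bar\mu_D\to1$ by Lemma \ref{lem:tails}(a). Further, $S\to1$ in $L^1$. The variable $S^B/\tau$ has mean $1$ and variance
\[
 \frac{2\|Q_B\|_F^2}{\tau^2}\cdot\frac{\alpha}{2-\alpha}\to\sigma^2:=\frac{\rho_0\cos^2\beta}2 .
\]
It is asymptotically normal, since it is a Gaussian quadratic form whose eigenvalues are $O(\alpha/\sqrt\tau)=o(1)$. By \eqref{eq:fourier} and dominated convergence, justified by \eqref{eq:dom} below with $z=0$,
\[
 \bar\mu_B\to\int_0^\infty e^{-\sigma^2t^2/2}\sin t\,dt,\qquad \bar s_B\to\int_0^\infty e^{-\sigma^2t^2/2}\cos t\,dt .
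\]
As $\sigma\to\infty$, these limits are asymptotic to $\sigma^{-2}$ and $\sqrt{\pi/2}\,\sigma^{-1}$. Insert them into Lemma \ref{lem:criteria}(b). Then $\Delta\to1$ and $\nu_2/\nu_1\sim1/(\bar\mu_B\sin^2\beta)$. Since $\E\log|Z|=0$, the left side of the criterion is $2\log(2/(\bar s_B\sin2\beta))+o(1)$. The right side minus the left side thus tends to
\[
 \log\Big(\frac\pi2\cos^2\beta\Big)=\log\frac{8\pi}{25}>0 .
\]
Fix $\rho_0$ so large that the criterion holds for the limiting values. By continuity, it holds for all small $\alpha$.
\end{proof}

\section{Conclusion}

Unbiased sketches and convergence with exact weights do not combine into a convergence theorem for the moving average algorithm of \cite{HP}. Without clipping, every $\alpha\in(0,1)$ fails on some linear problem at all learning rates. For constant kernels, small learning rates, and large $\kappa$, a window of order $\rho\log\log\kappa$ is sufficient, and it is necessary already for two residuals. Positive sketches remove this requirement.

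Several questions remain. We have not quantified how small the learning rate must be in the stable regime, and we do not know whether the factor $3/2$ is needed as $n$ grows. Our statements concern infinite time, and the divergence may be slow, so they are compatible with the successful finite runs reported in \cite{HP}. It would also be useful to treat kernels that change during training, and more than two loss terms.

\appendix

\section{Proof of Lemma \ref{lem:law}}\label{app:law}

For $0<v<1$, the matrix $Q_B-vK$ has one negative definite and one positive definite diagonal block. For $v\in\{0,1\}$, it has a zero diagonal block and a nonzero off-diagonal block. It is therefore indefinite for $v$ in a compact neighborhood $\calI$ of $[0,1]$, with two eigenvalues bounded away from zero. For $g\sim N(0,1)$, we have $|\E[g^je^{\ii\xi qg^2}]|\le C_j|1-2\ii\xi q|^{-1/2}$. Diagonalizing $Q_B-vK$ thus gives
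\begin{equation}\label{eq:cf}
 \big|\E\big[X_t^j\,e^{\ii\xi(X_t^B-vX_t)}\big]\big|\le\frac{C}{1+|\xi|},\qquad v\in\calI,\quad j=0,1,2,
\end{equation}
where $X_t^j$ is the $j$-th power of $X_t$. We also use $|X_t^B|\le C_0X_t$, the lower bound $X_t\ge\lambda_{\min}(K)\|g_t\|^2$, and the bound $\E[W_t^j\mid\calF_r]\le C_jW_r^j$ for $r\le t$, which follows from Minkowski's inequality. All these bounds hold uniformly for the kernels $K\oplus\gamma K$ with $0\le\gamma\le1$, because the first copy supplies the two eigenvalues and the lower bound. The constants in (a) and (b) are therefore uniform in $\gamma$.

\textit{Part (a).} We may assume $r\le1$. By \eqref{eq:cf} and the Hausdorff--Young inequality, the density of $X_t^B-vX_t$ is bounded in $L^{20}$. So this variable lies in any interval of length $l$ with probability at most $Cl^{19/20}$. The event $X_t>r^{-1/20}$ has probability at most $Cr$. Outside it, $|u_t-v|\le r$ confines $X_t^B-vX_t$ to an $\calF_{t-1}$-measurable interval of length at most $2\alpha^{-1}W_{t-1}r^{19/20}$. Since $(19/20)^2>9/10$, the claim follows.

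\textit{Part (b).} Write $(S_t^B,S_t)=(Y^B,Y)+z$, where $(Y^B,Y)$ is the contribution of the last four sketches and $z=(1-\alpha)^4(S^B_{t-4},S_{t-4})$. The vector $z$ lies in the convex cone $|z_1|\le C_0z_2$. For fixed $z$, the density of $u_t$ on $\calI$ is given by Geary's formula \cite{Geary}:
\[
 f_z(v)=\frac1{2\pi}\int_\R\E\big[(Y+z_2)\,e^{\ii\xi(Y^B+z_1-v(Y+z_2))}\big]\,d\xi .
\]
To verify it, insert a factor $e^{-\epsilon\xi^2}$, integrate against a test function of $v$, and let $\epsilon\to0$. By \eqref{eq:cf}, the four sketches give a decay of $(1+|\xi|)^{-4}$, so we may differentiate twice under the integral. Hence $f_z$ and $\nabla_zf_z$ have $C^1(\calI)$ norm at most $C(1+\|z\|)^2$. Averaging over $z$ proves the statements about densities.

Choose $v_0>0$ with $[-v_0,v_0]\subset\calI$. Let $\varphi(v)=1/v$ for $|v|\ge v_0$, and $\varphi(v)=v/v_0^2$ otherwise. For fixed $z$, the parameter $\mu_B$ equals
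\[
 \E\varphi(u_t)+\int_0^{v_0}\Big(\frac1v-\varphi(v)\Big)\big(f_z(v)-f_z(-v)\big)\,dv .
\]
Here $\varphi$ is Lipschitz, $\|\nabla_zu_t\|\le C/Y$, and $\E[1/Y]\le C$. So this parameter has local Lipschitz constant at most $C(1+\|z\|)^2$ in $z$, and the same is true of $\mu_D,s_D,s_B$. Finally, replace $(S_{t-k}^B,S_{t-k})$ by an independent stationary pair $(S^B,S)$. This makes $u_t$ stationary and moves $z$ by at most $C(1-\alpha)^k(S_{t-k}+S)$. Taking conditional expectations proves (b).

\textit{Part (c).} We treat $b=B$. By the Sokhotski--Plemelj formula,
\[
 \mu_B-\ii s_B=\lim_{\epsilon\downarrow0}\E\frac1{u+\ii\epsilon}=-\ii\lim_{\epsilon\downarrow0}\int_0^\infty\E\big[Se^{\ii\xi S^B-\epsilon\xi S}\big]\,d\xi .
\]
With $P_j=I+2\xi w_j(\epsilon K-\ii Q_B)$, the integrand is $\prod_j\det(P_j)^{-1/2}\sum_jw_j\Tr(KP_j^{-1})$. All singular values of $P_j$ are at least $1$, and the largest is at least $2\xi w_j\|Q_B\|$. So the integrand is $O((1+\xi)^{-2})$, uniformly in $\epsilon\ge0$ and locally uniformly in $K\succeq0$ with $K_{DB}\ne0$. This proves \eqref{eq:fourier} and the continuity.

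By Fourier inversion, $s_B/\pi$ is the value at zero of the continuous density of the measure $\E[S;\,S^B\in\cdot\,]$. Separate the newest sketch, so that $S^B=\alpha X^B+(1-\alpha)\tilde S^B$ and $S\ge(1-\alpha)\tilde S$, with $(\tilde S^B,\tilde S)$ independent of $X^B$. Since $Q_B$ is indefinite, the density of $X^B$ is bounded below on every compact interval. Conditioning on $(\tilde S^B,\tilde S)$ shows that $s_B>0$. \qed

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Constants may depend on $K$, $\alpha$, and $U$, but not on $\gamma$, $t$, or the small parameter $\eta$. Let
\[
 \Psi(x,u)=U(x-\eta A(u)x)-U(x),\qquad d(u)=\min\{|u|,|1-u|\},\qquad \chi(r)=\min\{r,\sqrt r\},
\]
and $L=\|H_D\|+\|H_B\|$. Then $\|A(u)\|\le L/d(u)$, and $\Psi$ is unchanged when $x$ is rescaled. Admissibility implies
\begin{equation}\label{eq:Ulip}
 |U(y)-U(y')|\le C\chi\Big(\frac{\|y-y'\|}{\min\{\|y\|,\|y'\|\}}\Big).
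\end{equation}
The functions $\calJ_bU$ are bounded on unit vectors. Indeed, the integrand is bounded for $z\le1/(2L)$, and for larger $z$ we use $|U(x\pm zH_bx)|\le C+\log(1+Lz)+\big|\log|1\pm z\langle x,H_bx\rangle|\big|$.

\textit{Step 1: pointwise bounds.} For a unit vector $x$ and $y=x-\eta A(u)x$,
\[
 \langle x,y\rangle=\frac{(u-v_0)(v_1-u)}{u(1-u)},
\]
with real roots $v_0(x)=O(\eta)$ and $v_1(x)=1+O(\eta)$. Let $\Omega(x,u)$ be the sum of $\chi(\eta/|u-v|)$ over $v=0,1,v_0,v_1$. We claim that, for unit vectors $x,x'$,
\begin{equation}\label{eq:envelope}
 |\Psi|+\Psi^2\le C\Omega,\qquad |\Psi(x,u)-\Psi(x',u)|\le C\|x-x'\|^{1/2}\big(\Omega(x,u)+\Omega(x',u)\big).
\end{equation}
If $d(u)\ge2L\eta$, then $\|\eta A(u)\|\le1/2$, so $\Psi$ and $\nabla_x\Psi$ are $O(\eta/d(u))$ on the sphere, which suffices. If $|u|<2L\eta$, then $\Omega\ge c$ and
\begin{equation}\label{eq:ybounds}
 c\,|u-v_0|/|u|\le\|y\|\le\|I-\eta A(u)\|\le C\eta/|u| .
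\end{equation}
The first claim now follows from $|\Psi|\le C+|\log\|y\||$, and the second from \eqref{eq:Ulip}. The case $|1-u|<2L\eta$ is symmetric. For an $\calF_{t-1}$-measurable unit vector $x$, Lemma \ref{lem:law}(a) gives
\begin{equation}\label{eq:Omega}
 \E[\Omega(x,u_t)\mid\calF_{t-1}]\le CW_{t-1}\int_0^\infty(\eta/r)^{9/10}\chi'(r)\,dr\le CW_{t-1}\eta^{9/10}.
\end{equation}

\textit{Step 2: a fixed direction.} Suppose that a random variable $u$ has a density $f$ on $\calI$ with $\|f\|_{C^1}\le R$, where $R\ge1$. Let $\calA_f$ be the operator formed with its parameters \eqref{eq:mus}. We show that, uniformly in unit vectors $x$,
\begin{equation}\label{eq:frozen}
 \E\Psi(x,u)=\eta\calA_fU(x)+O(R\eta^{3/2}).
\end{equation}
On $d(u)\ge\sqrt\eta$, we have $\Psi=-\eta\langle\nabla U(x),A(u)x\rangle+O(\eta^2/d(u)^2)$. The expectations of $1/u$ and $1/(1-u)$ over this set are within $O(R\sqrt\eta)$ of their principal values, and that of $d(u)^{-2}$ is $O(R/\sqrt\eta)$. This gives the first term of $\calA_f$.

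On $|u|<\sqrt\eta$, compare $\Psi$ with $G(\eta/u)$, where $G(z)=U(x-zH_Bx)-U(x)$. The two arguments of $U$ differ by $O(\eta)$. For $|u|\ge2L\eta$, the difference is therefore $O(\eta)$. For $|u|<2L\eta$, by \eqref{eq:Ulip} and \eqref{eq:ybounds}, it is at most $C\eta(|u-v_0|^{-1/2}+|u-\eta\langle x,H_Bx\rangle|^{-1/2})$. Its integral over $|u|<\sqrt\eta$ is thus $O(\eta^{3/2})$. Replacing $f(u)$ by $f(0)$ costs at most $R\int_{|u|<\sqrt\eta}|u\,G(\eta/u)|\,du=O(R\eta^{3/2})$. What remains is
\[
 f(0)\int_{-\sqrt\eta}^{\sqrt\eta}G(\eta/u)\,du=\eta f(0)\int_{\sqrt\eta}^\infty\frac{G(z)+G(-z)}{z^2}\,dz=\eta\,\pi f(0)\calJ_BU(x)+O(R\eta^{3/2}).
\]
The set $|1-u|<\sqrt\eta$ gives the term with $\calJ_D$ in the same way, and \eqref{eq:frozen} follows.

\textit{Step 3: removing the dependence.} Fix $k\ge4$, and write $W=W_{t-k}$. The vector $x_{t-k+1}$ is $\calF_{t-k}$-measurable. Let $\mathcal G$ be the event that $d(u_j)\ge\sqrt\eta$ for all $t-k<j<t$. On $\mathcal G$, the directions of $x_t$ and $x_{t-k+1}$ differ by at most $C_k\sqrt\eta$. Lemma \ref{lem:law}(a) gives $\P(\mathcal G^c\mid\calF_{t-k})\le C_kW\eta^{9/20}$. Condition first on $\calF_{t-1}$ and use \eqref{eq:envelope} and \eqref{eq:Omega}, then apply the Cauchy--Schwarz inequality. This yields
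\begin{align*}
 \E\big[|\Psi(x_t,u_t)-\Psi(x_{t-k+1},u_t)|\,\big|\,\calF_{t-k}\big]
 &\le C_k\eta^{9/10}\,\E\big[(\eta^{1/4}+1_{\mathcal G^c})W_{t-1}\,\big|\,\calF_{t-k}\big]\\
 &\le C_k\eta^{9/8}W^{3/2}.
\end{align*}
Together with \eqref{eq:frozen} and Lemma \ref{lem:law}(b), we obtain
\begin{equation}\label{eq:drift}
 \big|\E[\Psi(x_t,u_t)\mid\calF_{t-k}]-\eta\calA U(x_{t-k+1})\big|\le\eta\big(C(1-\alpha)^k+C_k\eta^{1/8}\big)W_{t-k}^3 ,
\end{equation}
where $C$ does not depend on $k$.

\textit{Step 4: summation.} The variables $\Psi(x_t,u_t)-\E[\Psi(x_t,u_t)\mid\calF_{t-k}]$ are martingale differences along each residue class of $t$ modulo $k$. Their second moments are bounded, by \eqref{eq:envelope} and \eqref{eq:Omega}, so their time averages tend to zero almost surely. Since $S_t$ differs from a stationary ergodic sequence by $O((1-\alpha)^t)$, the time averages of $W_t^3$ tend to $\E(1+S)^3\le C$. Finally,
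\[
 \sum_{t<T}\Psi(x_t,u_t)=U(x_T)-U(x_0)=\log\|x_T\|+O(1).
\]
The lemma follows from \eqref{eq:drift} by choosing first $k$ large and then $\eta_0$ small. \qed

\section{Proof of Lemma \ref{lem:tails}}\label{app:tails}

We drop the index $b$ from $\tau_b,Q_b,M_b,m_b,\bar\mu_b,\bar s_b$. All constants are absolute. Since $m$ is large, $\alpha\le1/8$. Let $P=\|Q\|_F^2$ and $\psi(v)=\frac12\log\det(I+2vQ)$. Gaussian integration gives $M=\Phi G$, where
\[
 \Phi(z)=\E e^{-zS^b}=\exp\Big(-\sum_j\psi(zw_j)\Big),\qquad G(z)=\sum_jw_j\Tr\big(K(I+2zw_jQ)^{-1}\big).
\]
Let $q_+$ and $-q_-$ be the sums of the positive and of the negative eigenvalues of $Q$. Then $q_+-q_-=\tau$, and $q_++q_-\le\|E_bK^{1/2}\|_F\|K^{1/2}\|_F=\sqrt\tau$. In particular $P\le\tau$, and for $0\le v<1/(\sqrt\tau-\tau)$,
\begin{equation}\label{eq:det}
 \det(I+2vQ)\ge(1+2vq_+)(1-2vq_-)\ge1+2\tau v-\tau(1-\tau)v^2 .
\end{equation}

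\textit{Step 1: choice of a contour.} We find $\ell\ge2$ such that the spectrum of $I+2vQ$ lies in $[1/6,9]$ for $0\le v\le\ell$, and such that $z_*=\ell/\alpha$ satisfies
\begin{equation}\label{eq:contour}
 \sqrt{\tau/P}\le8\ell,\qquad \Phi(z_*)\le Ce^{-m\max\{1,\ell/4\}} .
\end{equation}
If $P<\tau/256$, take $\ell=\frac14\sqrt{\tau/P}>4$. For $v\le\ell$, we have $2v\|Q\|\le1/2$, and so $\psi(v)\ge\tau v-2Pv^2\ge\tau v/2$. Thus $\Phi(z_*)\le e^{-\tau\ell/(2\alpha)}\le e^{-m\ell/4}$.

If $P\ge\tau/256$, let $q=\min\{\tau,1/2\}$ and take $\ell=2/(1-q)\le4$. The spectral condition follows from $2q_\pm\le\sqrt\tau\pm\tau$. By \eqref{eq:det}, $\psi\ge\psi_0$ on $[0,\ell]$, where $\psi_0(v)=\frac12\log(1+2qv-q(1-q)v^2)$. With $q=\tanh^2r$,
\[
 \int_0^\ell\frac{\psi_0(v)}v\,dv=\frac12\int_0^1\log\big(1+4y(1-y)\sinh^2r\big)\frac{dy}y=r^2 .
\]
Indeed, both sides vanish at $r=0$, and after symmetrizing under $y\mapsto1-y$, the derivative of the middle term is $\int_0^1\frac{2\sinh r\cosh r}{\cosh^2r-y^2\sinh^2r}\,dy=2r$. The points $v_j=z_*w_j$ satisfy $v_j-v_{j+1}=\alpha v_j$. So for every Lipschitz function $\varphi$ on $[0,\ell]$,
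\begin{equation}\label{eq:riemann}
 \sum_j\alpha v_j\varphi(v_j)=\int_0^\ell\varphi(v)\,dv+O(\alpha\operatorname{Lip}\varphi).
\end{equation}
Taking $\varphi=\psi_0(v)/v$ gives $\sum_j\psi_0(v_j)=m+O(1)$, which proves \eqref{eq:contour}.

\textit{Step 2: proof of (a).} On the strip $0\le\Re v\le\ell$, we have $|\psi''|+|\psi'''|\le CP$. On the strip $0\le\Re z\le z_*$, we have $|G|\le6$ and $|G'|\le C\alpha$. At least $1/(2\alpha)$ of the $w_j$ are at least $\alpha/2$. Hence, for real $z\in[0,z_*]$, Bernoulli's inequality gives
\begin{equation}\label{eq:dom}
 |M(z-\ii\xi)|\le6\,\Phi(z)\prod_j\Big(1+\frac{4}{81}\xi^2w_j^2P\Big)^{-1/4}\le\frac{6\,\Phi(z)}{1+c\alpha P\xi^2}.
\end{equation}
This bound uses only $\alpha\le1/8$. It allows us to shift the contour in \eqref{eq:fourier}:
\begin{equation}\label{eq:shift}
 \bar\mu-\ii\bar s=\int_0^{\tau z_*}M(t/\tau)\,dt-\ii\tau\int_0^\infty M(z_*-\ii\xi)\,d\xi .
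\end{equation}
By \eqref{eq:contour} and \eqref{eq:dom}, the last term has modulus at most $C\tau\Phi(z_*)/\sqrt{\alpha P}\le C\sqrt m\,\ell\,\Phi(z_*)\le C\sqrt m\,e^{-m}$. The first term is real, so the bound on $\bar s$ follows.

For fixed $t$, the identities $\psi'(0)=\tau$ and $G(0)=1$ give $\log\Phi(t/\tau)=-t+O(t^2/m)$ and $G(t/\tau)=1+O(t/m)$. Since $\log\Phi$ is convex, \eqref{eq:contour} also gives $\Phi(t/\tau)\le\Phi(z_*)^{t/(\tau z_*)}\le e^{-t/16}$ for $t\le\tau z_*$ and large $m$. As $\tau z_*\ge m$, the first term of \eqref{eq:shift} tends to $1$ by dominated convergence.

\textit{Step 3: proof of (b).} Now $P=\tau^2+\frac12\tau(1-\tau)\cos^2\beta\ge\tau/4$, so $\ell=2/(1-\tau)$. Also $\det(I+2vQ)=1+2\tau v-\tau(1-\tau)v^2\cos^2\beta$, and thus $0\le\psi-\psi_0\le\tau v^2/m$ on $[0,\ell]$. It follows that $\Phi(z_*)\ge ce^{-m}$. Since $G(z_*)\ge1/9$, also $M(z_*)\ge ce^{-m}$. Using $\psi_0(\ell)=0$ and \eqref{eq:riemann}, we have
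\[
 \sum_jw_j\psi'(v_j)=\frac{\psi(\ell)}\ell+O(\alpha\tau)=O(\tau/m),\qquad
 \sigma^2:=-\frac m{\tau^2}\sum_jw_j^2\psi''(v_j)\in[c,C].
\]
The second statement holds because $-\psi''\asymp P\asymp\tau$ on $[0,\ell]$. For fixed $t$, Taylor's formula now gives
\[
 \frac{M(z_*-\ii t\sqrt m/\tau)}{M(z_*)}=\exp\Big(-\frac{\sigma^2t^2}2+O\Big(\frac{t+t^3}{\sqrt m}\Big)\Big).
\]
By \eqref{eq:dom}, this ratio is bounded in modulus by $C/(1+ct^2)$ for all $t\ge0$. Taking imaginary parts in \eqref{eq:shift} and using dominated convergence, we conclude that
\[
 \bar s=\sqrt m\,M(z_*)\big(\sqrt{\pi/2}\,\sigma^{-1}+o(1)\big)\ge c\sqrt m\,e^{-m},
\]
as claimed. \qed

\end{document}
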